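# When can persistent facts be compiled away? A dichotomy for tailoring positive monadic logic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental grounders keep one ground program across many reasoning shots and shrink it by simplifying away facts that have not changed. We ask how far this can go. If only $k$ facts ever change, can the ground program have size polynomial in $k$, however large the persistent data are? We settle the question for every fixed positive monadic program, when the property to be preserved is the existence of an answer set. Such programs may use disjunction, constraints, recursion and arbitrary joins. Their derived predicates are unary, and their rules contain no negation, constants or built-ins. Exactly one of two cases occurs. In the first, a stratified ground program of size $k^{O(1)}$ always exists and can be computed in polynomial time. In the second, the persistent facts can encode every Boolean function of $\lfloor k/2\rfloor$ bits, so that size $\Omega(2^{k/2}/k)$ is necessary in the worst case. It is decidable which case holds. No complexity-theoretic assumption is used.

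## 1 Introduction

Stream reasoners, robot controllers and game agents evaluate one logic program $P$ on a long sequence of inputs $F_1,F_2,\dots$. Often most of the input, such as a map, stays the same while a few facts come and go. In Answer Set Programming (ASP), *overgrounding* avoids repeated instantiation by keeping a single ground program across these shots (Calimeri et al. 2019).

Ianni, Pacenza and Zangari (2020) added *tailoring*, which simplifies the stored program and undoes a simplification when its justification disappears. Their algorithm tracks the accumulated facts $AF=\bigcup_iF_i$ and the persistent facts $PF=\bigcap_iF_i$. They ask what makes a ground program reusable for a family of inputs, and their experiments indicate that solvers benefit when the reusable program is small.

Their simplifications delete literals and rules, and what remains can still grow with the persistent data. Ideally, one would obtain a program that is correct for all inputs between $PF$ and $AF$ and has size polynomial in $k=|AF\setminus PF|$ alone. Answer sets can be as large as the database, so we ask only that their existence be preserved. This also covers cautious queries, which can be posed by a constraint $\leftarrow p(X),ask(X)$.

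We determine when this ideal is attainable for *positive monadic* programs. This is the guess-and-check fragment that corresponds to the logic MMSNP of Feder and Vardi (1998). It expresses reachability, colouring and every constraint satisfaction problem with a finite template. Our contributions are:

*(i)* We associate with each such program a computable finite template, and give a decidable condition on that template.

*(ii)* If the condition holds, we compile the persistent facts in polynomial time into a stratified ground program of size $k^{O(1)}$. Every input between $PF$ and $AF$ is then decided in time $k^{O(1)}$.

*(iii)* If it fails, we show that the persistent facts can encode an arbitrary Boolean function of $\lfloor k/2\rfloor$ bits. No simplification technique can then avoid exponential size.

The condition comes from the theory of algebras with few subpowers (Berman et al. 2010; Idziak et al. 2010). The known reductions between MMSNP and finite constraint satisfaction do not transfer that theory to our setting, because they do not preserve the number of changing facts. Our technical work overcomes this in both directions.

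We begin with an overview and preliminary notions. We then define the template and state the dichotomy, treat its two sides, and discuss related work. Most proofs are deferred to the appendix.

## 2 Compiling persistent facts away: an overview

Consider the rules
$$r(X)\leftarrow start(X).\qquad\qquad \leftarrow r(X),\,stop(X).$$
Let $P_3$ and $P_4$ extend them with the following rules, respectively:
$$\begin{aligned}
P_3:\quad & r(Y)\leftarrow r(X),\,d(X,Y),\,a(X,U),\,c(U,Y).\\
P_4:\quad & r(Y)\leftarrow r(X),\,d(X,Y),\,a(X,U),\,b(U,V),\,c(V,Y).
\end{aligned}$$
For a single input, both programs simplify to graph reachability. Across shots they behave very differently.

In $P_3$, every fact used in a step from $x$ to $y$ mentions $x$ or $y$. Cut a derivation at the constants that occur in changing facts. Each resulting stretch uses at most three changing facts, so it can be replaced by one short rule. Polynomially many such rules replace the entire persistent database.

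In $P_4$, let the changing facts be $b(p_j^0,q_j^0)$ and $b(p_j^1,q_j^1)$ for $j\le n$. Given $u\in\{0,1\}^n$, take a fresh $d$-path $x_0,\dots,x_n$ and add the facts
$$start(x_0),\quad stop(x_n),\quad a(x_{j-1},p_j^{u_j}),\quad c(q_j^{u_j},x_j)\qquad(j\le n).$$
If one fact is chosen from each changing pair, this path violates the constraint exactly when the choice is $u$. We can include such paths for any set of words. So $2n$ changing facts give access to $2^n$ independent bits of persistent information.

Shortcuts are not the only way to compress. If a disjunctive program guesses bits and checks parity equations, Gaussian elimination removes its persistent part. Our theorem accounts for all these cases: a positive monadic program either compresses or behaves like $P_4$.

## 3 Preliminaries

**Programs.** A *positive monadic program* is a finite set of safe rules
$$\alpha_1\mid\dots\mid\alpha_h\leftarrow\beta_1,\dots,\beta_b\qquad(h\ge0,\ b\ge1)$$
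whose atoms have positive arity and only variables as arguments. Predicates occurring in heads are *derived* and must be unary. The others are *input* predicates, and all sets of facts below use input predicates only.

We fix such a program $P$. Let $w\ge2$ bound its arities and the number of variables per rule, and let $\ell$ bound the length of its bodies. All asymptotic notation may depend on $P$. We write $Y|W$ for the facts of $Y$ whose constants all lie in $W$.

A *model* is a finite domain of constants together with a set of ground atoms that satisfies all rules. A set of facts $F$ is *consistent* if $P\cup F$ has an answer set, or equivalently if some model contains $F$. If a map on constants sends $F$ into a consistent set, then $F$ is consistent, since the model can be pulled back.

**Definition 3.1** [*Tailoring*]. Let $S$ and $V$ be disjoint finite sets of *persistent* and *volatile* facts. A *tailoring* for $(S,V)$ is a ground ASP program $G$ such that, for every $X\subseteq V$, the program $G\cup X$ has an answer set iff $S\cup X$ is consistent.

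A tailoring may use auxiliary atoms, negation and disjunction. Its size is its number of symbols, with an atom counting as one symbol. The intended case is $S=PF$ and $V=AF\setminus PF$.

**Definition 3.2** [*Universality*]. $P$ is *universal* if for every $n\ge2$ there are $2n$ facts $e_j^b$ ($j\le n$, $b\in\{0,1\}$) with the following property. For every $\varphi:\{0,1\}^n\to\{0,1\}$ there is a set $S$ of other facts such that, for all $v$,
$$S\cup\{e_1^{v_1},\dots,e_n^{v_n}\}\text{ is consistent}\iff\varphi(v)=1.$$

**Constraint satisfaction.** A *template* is a finite relational structure. An *instance* consists of variables and constraints $R(x_1,\dots,x_m)$, and a *solution* is a homomorphism to the template.

Paths and cycles are taken in the incidence graph, and their length is their number of constraints. A variable repeated within a constraint counts as a cycle of length one. The *girth* is the least length of a cycle. Two variables are *far* if no path of length at most $\ell$ joins them.

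An element $q$ *dominates* $p$ if replacing any one occurrence of $p$ by $q$, in any tuple of any relation, gives a tuple of that relation. In that case, sending $p$ to $q$ and fixing everything else is an endomorphism. A *core* is a template whose endomorphisms are all automorphisms. Every template retracts onto a core, and in a core no element dominates another.

Let $\Omega_n=\{0,1\}^n\setminus\{\mathbf 0\}$, where $n\ge2$. For elements $a,c$ of a template $K$, let $p_j(a,c)\in K^{\Omega_n}$ have entry $a$ where $u_j=0$ and entry $c$ where $u_j=1$. A *cube polymorphism* is a homomorphism $f:K^{\Omega_n}\to K$, for some $n$, such that
$$f(p_j(a,c))=a\qquad\text{for all }j,a,c.$$

We use three known results.

**Theorem 3.1** (Berman et al. 2010; Idziak et al. 2010; Barto 2018).

(a) It is decidable whether a template has a cube polymorphism.

(b) Fix a template that has one. Given an instance and $m$ of its variables, one can compute in polynomial time a representation, of size $m^{O(1)}$, of the projection of the solution set to these variables. From that representation, one can decide in polynomial time whether some tuple of the projection satisfies given further constraints.

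For (a), add all singleton relations to the template. A cube polymorphism then exists iff the polymorphism algebra generates a congruence modular variety, which can be checked on its ternary operations. For (b), list the $m$ variables first and truncate the compact representation computed by the few subpowers algorithm.

**Theorem 3.2** (sparse incomparability; Feder and Vardi 1998; Kun 2013). For every instance $I$ and all $g,q$, there is an instance $I'$ of girth greater than $g$, with a homomorphism $\pi:I'\to I$, that has the following property. For every assignment $s$ of at most $q$ values to the variables of $I'$, there is an assignment $\bar s$ on $I$ such that each variable and each constraint of $I$ has a $\pi$-preimage on which $s=\bar s\circ\pi$.

This is the usual statement, applied after giving each variable and each constraint of $I$ its own relation symbol.

**Theorem 3.3** (finite unions; see Graham et al. 1990). For all $n,q$ there is $m$ such that every $q$-colouring of the nonempty subsets of $\{1,\dots,m\}$ admits $n$ disjoint nonempty sets whose nonempty unions all have one colour.

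## 4 The template of a program

A *test* is a conjunction of atoms and negated derived atoms in which some variables are existentially quantified. It has at most $w$ variables in total. Up to equivalence there are finitely many tests. The statement that a given rule is violated is a closed test.

The *state* of a tuple of distinct constants in a model records which tests hold under which assignments of their free variables to entries of the tuple. In particular, it records the closed tests and the atoms on the tuple.

**Definition 4.1** [*Template*]. The elements of $\Gamma$ are the states of tuples of length $1,\dots,w$ in models. The length is the *sort* of the state. For every list $\bar c_1,\dots,\bar c_m$ of $1\le m\le w$ disjoint such tuples, and every set $Y$ of facts on their entries, $\Gamma$ has the relation
$$R_Y=\{(\mathrm{state}_M(\bar c_1),\dots,\mathrm{state}_M(\bar c_m)) : M\text{ is a model containing these tuples and }Y\}.$$
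The list of tuples will be clear from the arguments of $R_Y$.

The template is computable. Restricting a model to the tuples and to one witness for each true test gives a model of bounded size with the same states.

Fix a retraction $\rho$ of $\Gamma$ onto a core $\Gamma^*$. A *component* of $\Gamma^*$ consists of its states that share a given set of true closed tests. By Lemma A in the appendix, these are exactly its connected components.

**Theorem 4.1** [*Dichotomy*]. Let $P$ be a positive monadic program.

1. If every component of $\Gamma^*$ has a cube polymorphism, then for all $(S,V)$ a stratified tailoring of size $(|V|+2)^{O(1)}$ can be computed in time polynomial in $|S|+|V|$.
2. Otherwise $P$ is universal. For every $k$ there is then a pair $(S,V)$ with $|V|\le k$ all of whose tailorings have size $\Omega(2^{k/2}/k)$.

It is decidable, given $P$, which case holds.

One constraint per inconsistent subset of $V$ always gives a tailoring of size $O(k2^k)$. The worst-case size is therefore either polynomial or $2^{\Theta(k)}$.

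Decidability follows from Theorem 3.1(a). The next two sections establish the two cases.

## 5 Computing small tailorings

One volatile fact can occur in arbitrarily many ground rules. We use states of tuples to replace all these occurrences by a few unary constraints.

If $\tau\in\Gamma^*$ is the state of a tuple $U$ and $x\in U$, let $\mu_x(\tau)$ be the result of restricting $\tau$ to $x$ and applying $\rho$. For a component $K$, let $K'$ be the template on the same elements with the following relations:

- the relations $R_Y$ in which at most one argument has sort greater than one;
- the graphs of the maps $\mu_x$.

Given $(S,V)$, let $T$ be the set of constants of $V$, and let $C$ be the set of constants of $S\cup V$. We regard sets of constants as tuples in a fixed order.

The instance $J_S$ has a variable $y_x=y_{\{x\}}$ for each $x\in C$, and a variable $y_U$ for each $U\subseteq T$ with $2\le|U|\le w$. Its constraints are:

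- $\mu_x(y_U)=y_x$ for each such $U$ and each $x\in U$;
- for each nonempty $W\subseteq C$ with $|W|\le w$, the relation $R_{S|W}$ on the variable $y_{W\cap T}$ and the variables $y_z$ with $z\in W\setminus T$. The first argument is omitted when $W\cap T=\emptyset$.

For $X\subseteq V$, let $J_{S,X}$ extend $J_S$ with the unary constraints $R_{X|U}(y_U)$, for all nonempty $U\subseteq T$ of size at most $w$.

**Proposition 5.1.** $S\cup X$ is consistent iff $J_{S,X}$ has a solution in $K'$ for some component $K$.

**Proposition 5.2.** If $K$ has a cube polymorphism, then so does $K'$.

*Proof of Theorem 4.1(1).* For each $K$, apply Theorem 3.1(b) to $J_S$ over $K'$, projecting to the $O(|V|^w)$ variables $y_U$ with $U\subseteq T$. By Proposition 5.1, these representations let us decide the consistency of $S\cup X$ in time polynomial in $|V|$.

Turn this computation into a Boolean circuit whose inputs are the facts of $V$. Describe each gate by stratified rules, and add a constraint that requires the output. ∎

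**Corollary 5.1.** In case 1, a sequence of shots with $|AF\setminus PF|=k$ needs at most $k+1$ polynomial-time compilations. Apart from these, each shot is decided in time $(k+2)^{O(1)}$ from the list of volatile facts that it contains.

Indeed, after the first shot the pair $(PF,AF\setminus PF)$ changes only when its second member grows.

## 6 Universal programs

We first isolate the property that makes $P_4$ hard.

**Definition 6.1** [*Lock*]. For $n\ge2$, an *$n$-lock* is a list $(A;E_1,\dots,E_n)$ of sets of facts whose union is inconsistent, and for which there are a consistent set $B$ and maps $h_u$ on constants ($u\in\Omega_n$) such that:

1. $h_u(A)\subseteq B$;
2. $h_u(E_j)\subseteq B$ whenever $u_j=0$;
3. the restriction of $h_u$ to the constants of $E_j$ depends only on $u_j$.

The sets $E_j$ may be arbitrarily large. This freedom is essential in what follows, and it costs nothing, because they can always be reduced to single facts.

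**Proposition 6.1.** If $P$ has an $n$-lock for every $n\ge2$, then $P$ is universal.

The corresponding notion for a component $K$ is the following.

**Definition 6.2** [*Switchboard*]. An *$n$-switchboard* is an instance over $K$ with some variables *pinned* to values, and with disjoint groups $Z_1,\dots,Z_n$ of other variables, called *terminals*. Each terminal has an *on* value and an *off* value. Counting only solutions that respect the pins, we require:

- for every $u\in\Omega_n$, some solution $s_u$ has $Z_j$ on when $u_j=0$ and off when $u_j=1$;
- no solution has all terminals on.

The absence of a cube polymorphism immediately gives switchboards. Turning one into a lock is harder. The set $B$ must contain copies of the switchboard glued along their terminals. Gluing can create short cycles, and a rule can match such a cycle and relate copies that should be independent. The next condition prevents this.

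**Definition 6.3** [*Insulation*]. A switchboard is *insulated* if its girth exceeds $\ell$ and one of the following holds.

- (I1) Its terminals are pairwise far.
- (I2) Terminals from different groups are far, and the $s_u$ can be chosen so that their values within distance $\ell$ of $Z_j$ depend only on $u_j$.

**Proposition 6.2.** A component without a cube polymorphism has an insulated $n$-switchboard for every $n\ge2$.

This is the main step. We move the on values of a group towards its off values, one variable at a time. If some move makes the all-on setting solvable, that single variable can replace the group. If none does, the process ends in values that can be forced from a distance.

**Proposition 6.3.** If some component has an insulated $n$-switchboard, then $P$ has an $n$-lock.

*Proof of Theorem 4.1(2).* The three propositions show that $P$ is universal. For $n=\lfloor k/2\rfloor\ge2$ we obtain $2^{2^n}$ pairwise different behaviours on one set $V$. Up to renaming auxiliary atoms, there are $2^{O(s\log(s+k))}$ ground programs of size at most $s$. Hence some behaviour needs $s=\Omega(2^n/n)$. ∎

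The same count shows that any encoding of the persistent facts from which all answers can be recovered needs $2^{\lfloor k/2\rfloor}$ bits in the worst case, whether or not it is a logic program.

## 7 Related work

Overgrounding and tailoring (Calimeri et al. 2019; Ianni et al. 2020) underlie the multi-shot version of DLV2 (Calimeri et al. 2024). These methods store simplified instances of the original rules and preserve whole answer sets. Our tailorings are more liberal. The lower bound therefore applies to any such stored program that is correct for all inputs between $PF$ and $AF$. The upper bound uses rules that are not instances of $P$.

Assadi et al. (2016) study summaries that answer a query under combinations of $k$ hypotheticals. A hypothetical there is an arbitrary set of facts, and even reachability requires exponential summaries. Their dynamic sketches (2015) restrict changes to a few terminals and are closer to our setting, but concern particular graph problems. Kara et al. (2025) study update time for conjunctive queries over static and dynamic relations.

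The closest earlier result is the gap theorem of Berman et al. (2010) for the number of subpowers of a finite algebra, together with the algorithms of Idziak et al. (2010). For programs that directly encode a finite constraint satisfaction problem, our dichotomy is essentially theirs. What is new is the treatment of arbitrary rule bodies. The reductions of Feder and Vardi (1998) and Kun (2013), and the analysis of Bodirsky et al. (2021), classify MMSNP by the complexity of a single input. That measure does not separate $P_3$ from $P_4$.

Several of our tools adapt known ideas. Gluing by states follows Cherlin et al. (1999). The reduction to single facts in Proposition 6.1 is a version, for sets of facts, of local-to-global arguments for cube and edge terms (Marković et al. 2012; Horowitz 2013). Dismantling the square of a template comes from Larose et al. (2007). The connection between domination and forcing along trees appears in Brightwell and Winkler (2000).

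## 8 Conclusions

For positive monadic programs, the persistent facts can either always be compiled into a program polynomial in the number of changing facts, or they can carry exponentially many relevant bits. A grounder can in principle tell which case applies before it sees any input.

The exponent in the upper bound depends on the program, and we make no claim about practical running times. We have not classified programs with negation or with derived predicates of higher arity. We also leave open whether, in case 1, the persistent facts can be replaced by polynomially many *facts*. That question is closely related to the conjecture of Bulín and Kompatscher (2023) on short definitions.

## Appendix A. Proofs

Statements used only in this appendix carry letters.

**Lemma A** [*Gluing*]. Suppose that the domains of models $M_1,M_2$ intersect in a possibly empty tuple $\bar c$ that has the same state in both. Then $M_1\cup M_2$ is a model, and every tuple of either model keeps its state.

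*Proof.* The two models agree on the atoms over $\bar c$, so tests true in either remain true in the union.

Conversely, consider a match of a test in the union, with all free variables in $M_1$. The conjuncts that involve an element outside $M_1$ hold in $M_2$. Quantify the variables mapped outside $M_1$. These conjuncts then form a test on $\bar c$, which also holds in $M_1$. Hence the whole test holds in $M_1$. The argument for $M_2$ is symmetric. Applied to closed tests, it shows that no rule is violated. ∎

In particular, two states with the same closed tests are related by a binary relation $R_\emptyset$. States with different closed tests are never related.

### A.1 The upper bound

Let $Y$ be a set of facts over a finite set $C$ of constants. Call a map $c$ from $C$ to states of sort one in $\Gamma^*$ *valid* if
$$(c(x))_{x\in W}\in R_{Y|W}\qquad\text{for all nonempty }W\subseteq C\text{ with }|W|\le w.$$
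Its values lie in one component. A model containing $C$ and $Y$ gives a valid map, by applying $\rho$ to the state of each constant.

**Lemma B.** If $c$ is valid, then $Y$ is consistent. Moreover, for every tuple $U$ of at most $w$ distinct constants of $C$ there is $\tau\in\Gamma^*$ such that:

1. $(\tau,c(z_2),\dots,c(z_m))\in R_{Y|(U\cup\{z_2,\dots,z_m\})}$ for all $m\le w$ and all distinct $z_2,\dots,z_m\in C\setminus U$;
2. $\mu_x(\tau)=c(x)$ for all $x\in U$.

*Proof.* For each $x\in C$ choose a model $M_x$ in which $x$ has state $c(x)$. Choose these models with pairwise disjoint domains, and put $M=Y\cup\bigcup_xM_x$.

A match of a test in $M$ meets $M_x$ only for $x$ in some set $W$ of size at most $w$. Take a model witnessing validity on $W$, and glue these $M_x$ to it by Lemma A. The match also holds in the resulting model, where each $x\in W$ has state $c(x)$. Thus $M$ violates no rule and adds no test to any $c(x)$. So $M$ is a model containing $Y$, and each $x$ has state $c(x)$ in it.

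Let $\sigma$ be the state of $U$ in $M$, and put $\tau=\rho(\sigma)$. Property 1 holds because $\rho$ is a homomorphism that fixes the values of $c$.

For property 2, take any tuple of a relation $R_{Y'}$ of $\Gamma^*$ that contains $c(x)$, say $(c(x),\theta_2,\dots,\theta_m)$. Glue a model witnessing it to $M$ at $x$. This shows that $(\sigma,\theta_2,\dots,\theta_m)$ belongs to the relation defined by the same facts $Y'$, with the first tuple enlarged from $x$ to $U$.

Now apply $\rho$, restrict the first entry to $x$, and apply $\rho$ again. We obtain $(\mu_x(\tau),\theta_2,\dots,\theta_m)\in R_{Y'}$. So $\mu_x(\tau)$ dominates $c(x)$ in the core, and the two are equal. ∎

**Proof of Proposition 5.1.** Put $Y=S\cup X$. If $Y$ is consistent, take a valid map $c$ and set $y_x=c(x)$. Lemma B supplies values for the remaining $y_U$ that satisfy all constraints.

Conversely, take a solution and let $c(x)$ be the value of $y_x$. Fix $W$, and take a model witnessing the constraint $R_{S|W}$. It also contains $X|W$, because these facts are recorded in the value of $y_{W\cap T}$. The states of its individual constants therefore form a tuple of $R_{Y|W}$. Applying $\rho$ to that tuple gives $(c(x))_{x\in W}$. Hence $c$ is valid, and $Y$ is consistent by Lemma B. ∎

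**Proof of Proposition 5.2.** Let $f:K^{\Omega_n}\to K$ be a cube polymorphism. We change it only at arguments $\bar\tau=(\tau_u)_u$ that have a common sort greater than one and are not of the form $p_j(a,c)$.

Each relation of $K'$ has at most one argument of sort greater than one, so these changes can be made independently. At the unchanged arguments, $f$ preserves the relations $R_Y$. It also preserves the graphs of the $\mu_x$ there, by the cube identities.

Fix such a $\bar\tau$. List all choices of a relation $R_{Y'}$ of $K'$ and of vectors $\bar\theta_2,\dots,\bar\theta_m$ of sort one such that
$$(\tau_u,\theta_{2,u},\dots,\theta_{m,u})\in R_{Y'}\quad\text{for every }u.$$
Form a set $Y$ from one copy of $Y'$ for each choice, with all copies sharing the first tuple $U$ and nothing else.

For each $u$, glue the witnessing models along $U$. This gives a model containing $Y$, and hence a valid map $c_u$. It has value $\mu_x(\tau_u)$ at $x\in U$, and the values $\theta_{i,u}$ at the other constants.

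Since $f$ is a polymorphism, $c(x)=f((c_u(x))_u)$ is valid too. Redefine $f(\bar\tau)$ as the state $\tau$ that Lemma B gives for $U$. Properties 1 and 2 say that all relations of $K'$ are preserved at $\bar\tau$. ∎

### A.2 From locks to universality

**Proof of Proposition 6.1.** Choose an $n$-lock with $\sum_j|E_j|$ minimal. No $E_j$ is contained in $A$. Otherwise $h_u$, for $u$ the $j$-th unit vector, would map the inconsistent union into $B$. In particular, no $E_j$ is empty.

*Every $E_j$ is a singleton.* Suppose that $E_1$ is the disjoint union of $\{e\}$ and a nonempty set $E'$. Take a copy $(c,u)$ of each constant $c$ for each $u\in\Omega_n$. Identify $(c,u)$ with $(c,u')$ in each of these cases:

- $c$ occurs in $e$ and $u_1=u'_1$;
- $c$ occurs in $E_j$ for some $j\ge2$, and $u_j=u'_j$;
- $c$ occurs in $E'$ and $u_1=u'_1=1$.

Let $A^*$ consist of all copies of $A$, together with the copies of $E_1$ that have $u_1=0$. Let $E_1^*$ be the common copy of $E'$ for $u_1=1$. For $j\ge2$, let $E_j^*$ be the common copy of $E_j$ for $u_j=0$.

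The union of these sets is inconsistent. Otherwise it would serve as $B$ for the smaller lock $(A\cup E';\{e\},E_2,\dots,E_n)$.

For $u,v\in\Omega_n$ put
$$u\odot v=(u_1\wedge v_1,\ u_2\vee v_2,\ \dots,\ u_n\vee v_n).$$
This vector is nonzero: if its last $n-1$ entries vanish, then $u_1=v_1=1$. Define $h^*_v(c,u)=h_{u\odot v}(c)$. Condition 3 of the original lock shows that $h_v^*$ respects the identifications.

Since $u_1=0$ implies $(u\odot v)_1=0$, we have $h_v^*(A^*)\subseteq B$. On the copies that represent $E_j^*$, we have $(u\odot v)_j=v_j$. This gives conditions 2 and 3. So $(A^*;E_1^*,\dots,E_n^*)$ is a smaller lock, a contradiction.

*Encoding a function.* Write $E_j=\{e_j\}$. For $u\in\{0,1\}^n$, rename a constant $c$:

- to $(c,u)$ if it occurs in no $e_j$;
- to $(c,u_j)$ if it occurs in $e_j$ for exactly one $j$;
- to itself otherwise.

This turns $A$ into a set $A^u$, and $e_j$ into a fact $e_j^{u_j}$. Given $\varphi$, let $S=\bigcup_{\varphi(u)=0}A^u$. It contains no $e_j^b$, because $e_j\notin A$.

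If $\varphi(v)=0$, then $S\cup\{e_1^{v_1},\dots,e_n^{v_n}\}$ contains a copy of the inconsistent union.

If $\varphi(v)=1$, map the copy of $c$ with index $u\ne v$ to $h_{u\oplus v}(c)$. This is well defined by condition 3. For a constant that occurs in both $e_i$ and $e_j$, note that a function on $\Omega_n$ that depends only on $u_i$, and also only on $u_j$, is constant. By conditions 1 and 2, the map sends $S\cup\{e_1^{v_1},\dots,e_n^{v_n}\}$ into $B$, so this set is consistent.

Finally, the $2n$ facts are distinct. Any coincidence would imply $e_j^0=e_j^1$ for some $j$, which is impossible because every $\varphi$ is realised. ∎

### A.3 Insulating a switchboard

For a template $D$ and $p\in D$, the *forcing tree* $T(D,p)$ is the following acyclic instance. Its root is labelled $p$. Consider a variable of depth at most $\ell$ with label $q$. For each tuple of each relation of $D$, and each position where that tuple has $q$, add one constraint with the variable in that position. The other positions hold fresh children, labelled by the other entries of the tuple. The *leaves* are the variables of depth $\ell+1$.

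The labelling is a solution. The construction also gives the following property:

> $(\ast)$ If a solution in $D$ assigns the children of a non-leaf variable their labels, then the value of that variable dominates its label.

**Proof of Proposition 6.2.** Let $K$ have no cube polymorphism. Take $N$ sufficiently large in terms of $n$, $\ell$, $w$ and $|K|$.

*Step 1: large girth.* View $K^{\Omega_N}$ as an instance. Omit its vectors of mixed sort, which occur in no constraint. Pin each constant vector to its entry. Let $Z_j$ consist of the remaining vectors $p_j(a,c)$ with $a\ne c$, with on value $a$ and off value $c$.

The projections are the solutions $s_u$. An all-on solution would extend to a cube polymorphism. So this is an $N$-switchboard.

Apply Theorem 3.2, and pull back the sorts, pins, groups and values. We obtain an $N$-switchboard $J$ of girth greater than $\ell N^2$.

*Step 2: dismantling.* Start with the template $K^2$. Whenever a remaining element $(a,c)$ is dominated, in the remaining template, by a different element $(a',c)$, delete $(a,c)$. We say that $(a,c)$ is *folded* to $(a',c)$.

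Let $D$ be the final template, and let $\delta:K^2\to D$ be the composition of the folds. It is a retraction that preserves second coordinates.

No diagonal element is deleted. If $(c,c)$ were the first, folded to $(a',c)$, then the diagonal tuples would show that $a'$ dominates $c$ in the core.

Call a group *stiff* if the pair (on value, off value) of each of its terminals lies in $D$.

*Step 3: making each group a singleton or stiff.* We treat the groups in turn, changing nothing in the others.

Fix $j$. For each $u\in\Omega_N$ with $u_j=0$, let $u^+$ be $u$ with its $j$-th bit set, and consider the solution $t_u=(s_u,s_{u^+})$ in $K^2$. Apply the folds to all the $t_u$ in order. Carry out each fold one variable at a time, using the same order of variables for every $u$.

No constraint repeats a variable, so by domination every intermediate map is a solution. On pins and on the other groups, $t_u$ is diagonal and never changes. On $Z_j$, all the $t_u$ agree at all times.

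The first coordinates therefore give assignments $\alpha_0,\dots,\alpha_t$ to $Z_j$ with these properties:

- $\alpha_0$ is the on assignment;
- consecutive assignments differ in at most one variable;
- each $\alpha_i$ extends to a solution under every setting of the other groups in which at least one is off;
- $(\alpha_t(z),\mathrm{off}(z))\in D$ for all $z\in Z_j$.

Call $\alpha_i$ *blocking* if it has no extension to a solution with all other groups on. Then $\alpha_0$ is blocking.

If $\alpha_t$ is blocking, make it the new on assignment. The group is now stiff.

Otherwise, for some $i$, the assignment $\alpha_i$ is blocking and $\alpha_{i+1}$ is not. Let $z$ be the variable where they differ. Pin the rest of $Z_j$ according to $\alpha_i$. Make $\{z\}$ the new group, with on value $\alpha_i(z)$ and off value $\alpha_{i+1}(z)$.

In both cases we still have a switchboard. We may also discard a group at any time by pinning it on.

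*Step 4: at least $n$ groups are stiff.* Keep $n$ stiff groups and treat them in turn. Attach $T(D,(\mathrm{on}(z),\mathrm{off}(z)))$ at each $z\in Z_j$. Make the leaves of these trees the new $j$-th group, with the two coordinates of each label as on and off values. Extend $s_u$ by the first coordinates of the labels if $u_j=0$, and by the second coordinates otherwise.

Suppose that the new instance has an all-on solution $s$. Let $s'$ be the chosen solution in which only group $j$ is off. Then $\delta\circ(s,s')$ is a solution in $D$. It equals the labels at the new leaves, and its second coordinate is correct throughout the new trees.

No element of $D$ is dominated by another with the same second coordinate. By $(\ast)$ and induction, this solution also equals the labels at the roots. Since $\delta$ fixes the diagonal, its first coordinate respects the pins and keeps the other groups on. It is therefore an all-on solution of the previous switchboard, a contradiction.

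After all $n$ groups have been treated, (I2) holds.

*Step 5: at least $N-n$ groups are singletons.* Keep only these groups. The union of all paths of length at most $\ell$ between terminals is a forest, by the girth bound.

By Ramsey's theorem, either $n$ terminals are pairwise far, which gives (I1), or many terminals are pairwise within distance $\ell$. In the second case they span a large tree of bounded diameter, which has a node of large degree. Constraints have arity at most $w$, so this node is a variable $x$.

Keep one terminal from each branch at $x$, and pin the other terminals on. Colour each nonempty set of kept terminals by the value of $x$ in a solution where exactly that set is off. Theorem 3.3 gives $n$ disjoint nonempty sets whose nonempty unions all have one colour $\theta$.

Make these sets the groups, pin the remaining terminals on, and pin $x$ to $\theta$. This is an $n$-switchboard. Now replace $x$ by a separate pinned copy in each of its constraints. Every path of length at most $\ell$ between two terminals passed through $x$, so (I1) holds. ∎

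### A.4 From switchboards to locks

Let $I$ be an instance over $\Gamma$ with no repeated variable in a constraint. Give each variable a fresh tuple of constants of its sort. Replace each constraint $R_Y$ by a copy of $Y$ on the corresponding tuples, and call the resulting set of facts $\mathrm{real}(I)$.

If $\mathrm{real}(I)$ is consistent, then the states in a model give a solution of $I$ in $\Gamma$, and applying $\rho$ gives one in $\Gamma^*$. A partial converse holds.

**Lemma C.** Let $s$ solve $I$ in one component. Suppose that every connected subinstance with at most $\ell$ constraints has a homomorphism to an acyclic instance, and that on this subinstance $s$ is the pullback of a solution of that acyclic instance. Then $\mathrm{real}(I)$ is consistent.

*Proof.* Give each constant the derived atoms prescribed by $s$. A violation of a rule would use facts from at most $\ell$ constraints, and possibly constants of some further variables. Map each connected part of this subinstance to its acyclic instance.

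Choose a witnessing model for each constraint of these acyclic instances, and for each further variable. They can be glued one at a time, each along at most one tuple, by Lemma A. Gluing along the empty tuple is allowed because all values lie in one component. The resulting model contains the image of the violation, which is impossible. ∎

**Proof of Proposition 6.3.** Let $J$ be an insulated $n$-switchboard over $K$.

*Step 1: switches.* At each terminal $z$, attach the first level of $T(K,\mathrm{on}(z))$, and pin its new variables to their labels. Let $H_j$ be the set of constraints attached in this way to $Z_j$. By $(\ast)$, any solution in $\Gamma^*$ that satisfies $H_j$ and the pins has $Z_j$ on.

*Step 2: eliminating pins.* Let $I_0$ be $K$ viewed as an instance. For each pinned variable $x$, with value $\theta_x$, add to $I_0$ a constraint with a new relation symbol. Its scope lists the labels of the leaves of $T(K,\theta_x)$.

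Apply Theorem 3.2 with $g=\ell$ and $q=|\Gamma^*|$. In the resulting instance, replace each preimage of the constraint for $x$ by a copy of $T(K,\theta_x)$. This copy has root $x$, the given scope as its leaves, and fresh inner variables.

Let $J^+$ be the union of this instance with $J$, without the $H_j$ and without pins. Each $s_u$ extends to $J^+$ by $\pi$ and the tree labels. The extension satisfies $H_j$ when $u_j=0$.

The instance $J^{++}=J^+\cup\bigcup_jH_j$ has girth greater than $\ell$. A cycle that enters a new tree at its root must descend $\ell+1$ levels. A cycle through new trees that avoids their roots yields a cycle, no longer than itself, in the instance from Theorem 3.2.

Moreover, $J^{++}$ has no solution in $\Gamma^*$. Given a solution $s$, Theorem 3.2 provides a homomorphism $\bar s:K\to\Gamma^*$. Extended by the identity on the other components, it is an endomorphism of the core, and hence an automorphism. Composing with its inverse, we may assume that $\bar s$ is the identity.

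For each formerly pinned $x$, some tree at $x$ now has all its leaves assigned their labels. By $(\ast)$ we get $s(x)=\theta_x$. Step 1 then shows that all terminals are on. Connected parts of $J$ that contain a pin or a terminal are mapped into $K$, and the other parts can be reassigned according to any $s_u$. This is an all-on solution of $J$, a contradiction.

*Step 3: the lock.* Put $A=\mathrm{real}(J^+)$ and $E_j=\mathrm{real}(H_j)$. Their union is inconsistent by Step 2.

Take one copy of $J^+$ for each $u\in\Omega_n$. Identify the copies of each variable of $H_j$ whose indices agree in position $j$. Add $H_j$ on the copies with $u_j=0$, and call the result $I$. Put $B=\mathrm{real}(I)$, and let $h_u$ be the map into copy $u$. Conditions 1–3 of Definition 6.1 hold by construction.

It remains to show that $B$ is consistent. The extended solutions $s_u$ combine into a solution of $I$ in $K$, so it suffices to check the hypothesis of Lemma C.

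Under (I1), the variables of the $H_j$ are pairwise far in $J^+$, and the $H_j$ themselves form a forest. A cycle of $I$ therefore either lies in one copy of $J^+$, or includes a path between two such variables within one copy. Hence $I$ has girth greater than $\ell$, and the subinstances in question are themselves acyclic.

Under (I2), take a connected subinstance $Q$ with at most $\ell$ constraints. Forgetting copy indices maps $Q$ onto an acyclic subinstance of $J^{++}$. We must check that variables with the same image have the same value.

If $Q$ contains no variable of any $H_j$, it lies in one copy, and this is clear. Otherwise, $Q$ contains such variables for just one $j$, because different groups are far and the new trees have depth $\ell+1$. All copies that $Q$ meets then agree on $u_j$. Each variable of $Q$ either lies outside $J$, where its value is independent of $u$, or lies within distance $\ell$ of $Z_j$ in $J$, where its value depends only on $u_j$.

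So Lemma C applies in both cases, and $B$ is consistent. ∎
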